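# Exact Structural Graph Clustering at Constant Thresholds Without Counting All Triangles

Claude

*Autonomous unpublished manuscript*

## Abstract

SCAN clusters a graph by thresholding the similarity between the neighborhoods of adjacent vertices. Exact SCAN algorithms inherit their worst-case bounds from triangle counting, such as $O(m\Delta)$ for $m$ edges and maximum degree $\Delta$. Locality-sensitive hashing avoids this cost by accepting an additive error $\delta$, and then takes $\tilde O(m/\delta^2)$ work.

We show that hashing also speeds up exact SCAN. For any fixed $\varepsilon_0>0$, we construct an exact index for all queries with threshold at least $\varepsilon_0$ in $\tilde O(m\Delta^{(\omega-1)/2})$ work and logarithmic span. Here $\omega\le 3$ is any constant above the matrix multiplication exponent, which currently gives $\tilde O(m\Delta^{0.63})$. On weighted graphs the index is correct with high probability. On unweighted graphs it is always correct, with work bounded in expectation, and the work is near-linear on every power-law graph of exponent at least $2.63$. Going below the limiting exponent of $\Delta$ would improve the Alon–Yuster–Zwick bound for triangle detection.

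For unweighted graphs and unrestricted thresholds, we also obtain additive error $\delta$, with high probability, in $\tilde O(m(\rho/\delta^2)^{0.73})$ expected work, where $\rho$ is the average ratio of the degrees across an edge. When $\rho$ is bounded, this lowers the factor $\delta^{-2}$ to $\delta^{-1.46}$.

## 1 Introduction

Structural clustering groups adjacent vertices whose neighborhoods overlap heavily. Its standard form is SCAN [XYFS07], which takes a similarity threshold $\varepsilon$ and a density parameter $\mu$. Because good parameters are rarely known in advance, GS\*-Index [WQZ+17] computes all edge similarities once and stores them in an index. Tseng, Dhulipala, and Shun [TDS21] construct this index in logarithmic span, and they use locality-sensitive hashing (LSH) to construct an approximate version faster.

The expensive step is computing the similarities. The similarity of an edge is determined by the degrees of its endpoints and the number of triangles that contain it. Exact algorithms therefore use the bounds for triangle counting: $O(\alpha m)$ for arboricity $\alpha$ [CN85], $O(m^{2\omega/(\omega+1)})$ [AYZ97], or $O(n^\omega)$. On a $\Delta$-regular graph with $\Delta\le\sqrt n$, the best of these is $O(m\Delta)$. Pruning methods [CLQ+17, CSL18] help in practice but do not change this bound. Approximate methods spend about $1/\delta^2$ samples on every edge [TDS21, RGWW21, ZGR+24].

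We reduce both costs. SCAN needs an exact similarity only when that similarity is high, and two highly similar vertices are likely to receive the same MinHash value. The vertices whose hash value is $x$ all lie in the neighborhood of $x$. Hashing thus splits the graph into small subproblems of near-linear total size, and fast matrix multiplication solves each one exactly. It succeeds on these subproblems even when the whole graph is far too sparse for it.

Table 1 summarizes the resulting bounds.

| Setting | Standard bound | This paper |
|---|---|---|
| Exact, $\varepsilon\ge\varepsilon_0$ | $m\Delta$ | $m\Delta^{0.63}$ |
| Exact, $\varepsilon\ge\varepsilon_0$, $\Delta=O(\sqrt m)$ | $m^{1.387}$ | $m^{1.315}$ |
| Exact, $\varepsilon\ge\varepsilon_0$, unweighted | $\sum_{uv\in E}\min\{d_u,d_v\}$ | $\sum_{uv\in E}\min\{d_u,d_v,\max\{d_u,d_v\}^{0.63}\}$ |
| Exact, $\varepsilon\ge\varepsilon_0$, unweighted power law, $2.63\le\gamma<3$ | $n^{1+\Omega(1)}$ | $n$ |
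| Error $\delta$, all $\varepsilon$, unweighted, $\rho=O(1)$ | $m/\delta^2$ | $m/\delta^{1.46}$ |
| Error $\Delta^{-0.23}$, $\varepsilon\ge\varepsilon_0$, $\Delta=O(m/n)$ | $m\Delta^{0.46}$ | $m\Delta^{\eta}$ |

**Table 1.** Index construction work, up to polylogarithmic factors, for fixed $\varepsilon_0,\eta>0$. Our algorithms are randomized and have $O(\log n)$ span. The numbers use the matrix multiplication bounds of [OAI26a, OAI26b]. With the earlier bounds of [ADV+25, VXXZ24], the values $0.63$, $1.46$, and $0.23$ become $0.686$, $1.53$, and $0.16$.

The second row lies below $m^{4/3}$, which the Alon–Yuster–Zwick bound would not pass even with a matrix multiplication exponent of $2$.

Our contributions are the following.

1. We construct an exact index for thresholds $\varepsilon\ge\varepsilon_0$, correct with high probability. Its cost at a vertex depends on a quantile of the degrees of its neighbors (Theorem 4.3).
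2. For unweighted graphs and fixed $\varepsilon_0$, we certify that hashing missed no similar edge. This gives a zero-error algorithm with the same expected work (Theorem 4.4).
3. We improve the dependence on $\delta$ for graphs whose degrees are sufficiently balanced (Theorems 5.1 and 5.2).
4. We show that improving our limiting exponents, for bounded-degree or power-law graphs, would improve the Alon–Yuster–Zwick exponent. This holds even for a single query (Theorem 6.2).

These results are theoretical, and we have not implemented them. They do not improve the worst case in terms of $m$ alone. Section 6 shows that triangle detection reduces to SCAN on graphs where many vertices have many neighbors of far higher degree.

## 2 Preliminaries

### 2.1 Graphs and similarity

The graph $G=(V,E)$ is simple and undirected, with $n$ vertices, $m$ edges, and no isolated vertices. Let $\overline N(v)$ be the closed neighborhood of $v$. We write $d_v=|\overline N(v)|$, which is one more than the usual degree, and $\Delta=\max_v d_v$. Then $n\le 2m$ and $\sum_v d_v\le4m$.

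Each vertex $v$ has a vector $w_v\in\mathbb R^V$ that holds the weights of its edges, with $w_v(v)=1$ and zeros outside $\overline N(v)$. The cosine similarity is

$$\sigma(u,v)=\frac{\langle w_u,w_v\rangle}{\|w_u\|\,\|w_v\|}.$$

In an unweighted graph this equals $t(u,v)/\sqrt{d_ud_v}$, where $t(u,v)=|\overline N(u)\cap\overline N(v)|$. The Jaccard similarity $t/(d_u+d_v-t)$ never exceeds the cosine similarity, so our exact algorithms also handle Jaccard similarity on unweighted graphs.

A family of graphs is *power-law with exponent* $\gamma>2$ if, for some constant $C_0$ and every $k\ge1$, at most $C_0nk^{1-\gamma}$ vertices have $d_v\ge k$. This restricts only the degrees. The edges may be arranged adversarially.

### 2.2 Parallelism

We use the work-span model with arbitrary forking, as in [TDS21]. Sorting [Col88], prefix sums, and batches of binary searches take near-linear work and logarithmic span. We use them for all grouping and lookups. In particular, one similarity $\sigma(u,v)$ can be computed *directly* in $\tilde O(\min\{d_u,d_v\})$ work.

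The notation $\tilde O$ hides factors polylogarithmic in $n$. The letter $C$ denotes a large constant. "With high probability" (w.h.p.) means that the failure probability is an arbitrarily small inverse polynomial, depending on $C$.

Let $\omega_0$ be the matrix multiplication exponent over $\mathbb Q$, which equals the exponent over $\mathbb C$ [BCS97, Ch. 15]. Throughout, we fix

$$\omega\in(\omega_0,3],\qquad \theta=\frac{\omega-1}{2}.$$

Recursing on a fixed bilinear algorithm multiplies two $N\times N$ matrices in $O(N^\omega)$ work and $O(\log N)$ span. Since $\omega_0\le9/4$ [OAI26a], we may take $\omega=2.26$ and $\theta=0.63$. For unweighted graphs, all numbers in these products have $O(\log n)$ bits after clearing denominators. For weighted graphs, we assume exact unit-cost arithmetic.

## 3 Review of SCAN algorithms

An edge is *$\varepsilon$-similar* if its similarity is at least $\varepsilon$. A vertex $v$ is a *core* if at least $\mu$ vertices of $\overline N(v)$, counting $v$ itself, have similarity at least $\varepsilon$ to $v$. The $\varepsilon$-similar edges between cores split the cores into connected components. A *cluster* is one such component together with the non-cores attached to it by $\varepsilon$-similar edges.

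We use the following result of Tseng, Dhulipala, and Shun [TDS21, Section 4]. Given a similarity score for each edge, the GS\*-Index can be built in $O(m\log n)$ work and $O(\log n)$ span, and it occupies $O(m)$ space. A query $(\mu,\varepsilon)$ takes $O(Z)$ expected work and $O(\log n)$ span w.h.p., where $Z$ is the number of $\varepsilon$-similar edges inside the returned clusters.

Edges of similarity below $\varepsilon_0$ do not affect the clusters for any $\varepsilon\ge\varepsilon_0$. We call the index built from the remaining edges, with their similarities in $G$, the *exact $\varepsilon_0$-index*. It answers every query with $\varepsilon\ge\varepsilon_0$ and arbitrary $\mu$ within the bounds above. To construct it, we only need to list these edges with their exact similarities.

## 4 Parallel algorithm

### 4.1 Inner products among few vectors

We solve subproblems with the standard split into frequent and infrequent coordinates [AYZ97, YZ05]. We record it in the form that we need.

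**Lemma 4.1.** *Consider $N$ sparse vectors with $z$ nonzero entries in total, where $N,z\le\mathrm{poly}(n)$. Deterministically and in $O(\log n)$ span, we can compute*

*(a) all pairwise inner products in $\tilde O(zN^\theta+N^\omega)$ work;*

*(b) the inner products of a given set $Q$ of pairs in $\tilde O((N+z+|Q|)N^\theta)$ work.*

*Proof.* Let $f=N^\theta$. Call a coordinate frequent if more than $f$ vectors are nonzero there.

For (a), the infrequent coordinates give at most $zf$ nonzero products. We generate them, sort them by pair, and add them up. There are at most $z/f$ frequent coordinates, so their contribution is a sum of at most $z/(fN)+1$ products of $N\times N$ matrices. Since $\omega=1+2\theta$, these products cost $O(zN^\theta+N^\omega)$.

For (b), use binary searches for each pair in which some vector has at most $f$ nonzero entries. This costs $\tilde O(f)$ per pair. The number $N'$ of longer vectors satisfies $N'f\le z$, so $N'^{\omega}\le N'f^2\le zN^\theta$. Apply (a) to these vectors. ∎

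### 4.2 Computing the high similarities

Set $\lambda=\varepsilon_0^2/4$. For each vertex $u$, define a probability distribution on $\overline N(u)$ and a degree quantile:

$$p_u(x)=\frac{w_u(x)^2}{\|w_u\|^2},\qquad h_u=\min\Big\{h\in\mathbb N:\sum_{x:\,d_x>h}p_u(x)\le\lambda\Big\}.$$

In an unweighted graph, $h_u$ is the largest degree left in $\overline N(u)$ after discarding the top $\lambda$ fraction. Always $1\le h_u\le\Delta$. Our work bounds are in terms of

$$\Phi=\sum_{u\in V}d_u\min\{d_u,h_u^\theta\},\qquad\text{which satisfies}\qquad m\le\Phi\le4m\Delta^\theta.$$

Call $u$ *cheap* if $d_u\le h_u^\theta$. We can afford to process every edge of a cheap vertex directly. The other vertices are hashed into buckets.

> **Algorithm 1: Computing the similarities that are at least $\varepsilon_0$.**
>
> 1. Compute every $p_u$ and $h_u$. Let $L=C\ln n/\lambda$.
> 2. Directly compute the similarity of every edge with a cheap endpoint.
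> 3. For each $x\in V$, draw $r_x$ independently and uniformly from $[0,1]$. The bucket $B_x$ consists of the non-cheap vertices $u\in\overline N(x)$ with $d_x\le h_u$ and $r_x\le Lp_u(x)$.
> 4. For each nonempty bucket in parallel, apply Lemma 4.1(b) to the full vectors $w_u$ of its members. Take $Q$ to be the edges with both endpoints in the bucket.
> 5. Return the processed edges of similarity at least $\varepsilon_0$.

Step 3 is coordinated sampling, a relative of MinHash [Bro97, CP17, DFM+24]. The condition $d_x\le h_u$ is a form of prefix filtering [CGK06]. Randomness only determines which vertices meet, so every returned value is exact.

**Lemma 4.2.** *If $u$ and $v$ take part in Step 3 and $\sigma(u,v)\ge\varepsilon_0$, then they share a bucket with probability at least $1-n^{-C}$.*

*Proof.* Let $a_x=\min\{p_u(x),p_v(x)\}$ and $b_x=\max\{p_u(x),p_v(x)\}$. Since $\sum_xb_x\le2$, the Cauchy–Schwarz inequality gives

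$$\varepsilon_0\le\sigma(u,v)\le\sum_x\sqrt{a_xb_x}\le\Big(2\sum_xa_x\Big)^{1/2}.$$

Hence $\sum_xa_x\ge2\lambda$. Suppose that $h_u\le h_v$. The vertices $x$ with $d_x>h_u$ contribute at most $\lambda$ to this sum, so the remaining vertices contribute at least $\lambda$.

Each remaining $x$ with $a_x>0$ receives both $u$ and $v$ with probability $\min\{1,La_x\}$, independently. The probability that none does is at most $e^{-L\lambda}=n^{-C}$. ∎

**Theorem 4.3.** *For any weighted graph and any $\varepsilon_0\in(0,1]$, there is an algorithm that w.h.p. constructs the exact $\varepsilon_0$-index in $\tilde O(\Phi/\varepsilon_0^2)$ work and $O(\log n)$ span. In particular, its work is $\tilde O(m\Delta^\theta/\varepsilon_0^2)$.*

*Proof.* Correctness follows from Lemma 4.2 and a union bound over the edges. Steps 1 and 3 take $\tilde O(m)$ work. Step 2 takes $\tilde O(d_u^2)$ work for each cheap vertex $u$, which totals $\tilde O(\Phi)$.

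The number of buckets containing $u$ is a sum of independent indicators with mean at most $L$, so it is at most $2L$ w.h.p. We find the edges inside a bucket by scanning the neighborhoods of its members. Every member $u$ of $B_x$ satisfies $|B_x|\le d_x\le h_u$. By Lemma 4.1(b), the bucket therefore costs $\tilde O(\sum_{u\in B_x}d_uh_u^\theta)$.

Bucket members are not cheap, so these costs sum to $\tilde O(L\Phi)$. Each step has $O(\log n)$ span, as does building the index from the returned edges. ∎

### 4.3 Removing the probability of error

Algorithm 1 may miss a similar edge, and checking the unprocessed edges one at a time would erase the savings. For unweighted graphs, we can check them in aggregate.

We give every vertex a set of signatures such that similar vertices *always* share many signatures. Signature frequencies tell us how many signatures a vertex shares with all other vertices combined. Matrix multiplication tells us how many it shares with the vertices that it met in buckets. A small difference proves that no similar vertex was missed.

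Let $\varepsilon_0$ be constant. Choose $\omega'\in(\omega_0,\omega)$, and set

$$\theta'=\frac{\omega'-1}{2},\qquad \eta=\theta-\theta',\qquad c=1+\lceil2/\eta\rceil.$$

In this subsection we apply Lemma 4.1 with $\omega'$ and $\theta'$. Edges with a cheap endpoint are handled directly, as before.

For powers of two $d,D\le2n$, define a *class* of vertices and a set for each of its members:

$$U=\{u\text{ not cheap}:\ \varepsilon_0^2d/2\le d_u\le d,\ \ h_u>D/2\},\qquad S_u=\{x\in\overline N(u):d_x\le D\}.$$

Call distinct $u,v\in U$ *close* if $|S_u\cap S_v|\ge\lambda d$.

Every $\varepsilon_0$-similar edge $\{u,v\}$ between non-cheap vertices is close in some class. To see this, let $M=\max\{d_u,d_v\}$. Choose $d$ and $D$ with $d/2<M\le d$ and $D/2<\min\{h_u,h_v\}\le D$. From

$$\min\{d_u,d_v\}\ge t(u,v)\ge\varepsilon_0\sqrt{d_ud_v}$$

we get $\min\{d_u,d_v\}\ge\varepsilon_0^2M$, and then $t(u,v)\ge\varepsilon_0^2M=4\lambda M$. Thus both endpoints lie in $U$. At most $\lambda M$ of their common neighbors have $d_x>D$, so $|S_u\cap S_v|\ge3\lambda M\ge\lambda d$.

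It remains to process the close edges of each class. If $\lambda d<2c$, then the class has constant degrees, and we process its edges directly. Otherwise we run Algorithm 2.

> **Algorithm 2: Processing all close edges of one class.**
>
> 1. Let $K=D^\eta$. Make each vertex $x$ a pivot independently with probability $\min\{1,K/d\}$. Its bucket is $\{u\in U:x\in S_u\}$.
> 2. Compute the similarities of the edges inside each bucket by Lemma 4.1(b).
> 3. Independently of Step 1, color the vertices uniformly and independently with $g=\lfloor\lambda d/(2c)\rfloor$ colors. The signature set $\Gamma_u$ consists of all monochromatic $c$-element subsets of $S_u$.
> 4. In each bucket, compute $|\Gamma_u\cap\Gamma_v|$ for all pairs by Lemma 4.1(a). Let $F(u)$ be the set of vertices $v\ne u$ that share a bucket with $u$. Let $f(\psi)$ be the number of members of $U$ with signature $\psi$. Compute
> $$\mathrm{res}(u)=\sum_{\psi\in\Gamma_u}(f(\psi)-1)-\sum_{v\in F(u)}|\Gamma_u\cap\Gamma_v|.$$
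> 5. For each $u$ with $\mathrm{res}(u)\ge\lambda d/2$, find all vertices close to $u$ by scanning $\overline N(x)$ for every $x\in S_u$. Compute their similarities to $u$ directly.

**Theorem 4.4.** *For any unweighted graph and fixed $\varepsilon_0>0$, there is an algorithm that always constructs the exact $\varepsilon_0$-index, in $\tilde O(\Phi)$ expected work and $O(\log n)$ span.*

*Proof.* We first prove correctness. By double counting,

$$\mathrm{res}(u)=\sum_{v\in U\setminus(F(u)\cup\{u\})}|\Gamma_u\cap\Gamma_v|.\tag{1}$$

Suppose that $u$ and $v$ are close, and let $k_i$ be the number of elements of $S_u\cap S_v$ with color $i$. For every coloring,

$$|\Gamma_u\cap\Gamma_v|=\sum_{i=1}^g\binom{k_i}{c}\ge\sum_{i=1}^g(k_i-c)\ge\lambda d-cg\ge\lambda d/2.$$

If a close edge lies in no bucket, then (1) forces its endpoints into Step 5. Hence every close edge is processed.

Next we bound the expected cost of Step 5. Fix $u$, and write $t_v=|S_u\cap S_v|$. Each element of $S_u$ lies in at most $D$ sets, so $\sum_vt_v\le dD$. Since $g\ge\lambda d/(4c)$,

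$$\mathbb E|\Gamma_u\cap\Gamma_v|=\binom{t_v}{c}g^{1-c}=O\big(t_v(t_v/d)^{c-1}\big).$$

Taking $v=u$ shows that $\mathbb E|\Gamma_u|=O(d)$. For $v\ne u$, the probability that $v\notin F(u)$ is at most $e^{-Kt_v/d}$, and this event is independent of the coloring. We apply $y^{c-1}e^{-y}\le(c-1)!$ with $y=Kt_v/d$, and we use $K^{c-1}\ge D^2$. This gives

$$\mathbb E[\mathrm{res}(u)]=O\Big(\sum_vt_v(t_v/d)^{c-1}e^{-Kt_v/d}\Big)=O(dD\,K^{1-c})=O(d/D).$$

By Markov's inequality, $u$ enters Step 5 with probability $O(1/D)$. The scan costs $\tilde O(dD)$. At most $D/\lambda$ vertices are close to $u$, and each costs $\tilde O(d)$ more. So Step 5 takes $\tilde O(d)$ expected work per member of $U$.

Finally, consider the buckets. Each has at most $D$ members. A nonempty class satisfies $d>(D/2)^\theta$, because its members are not cheap. A bucket of size $N$ therefore has $N^{\omega'}\le ND^{2\theta'}=O(NdD^{\theta'})$.

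It follows that Steps 2 and 4 cost $\tilde O((d+|\Gamma_u|)D^{\theta'})$ for each membership of a vertex $u$ in a bucket. This includes removing the pairs that occur in several buckets. The vertex $u$ has at most $K$ memberships in expectation, independently of $\Gamma_u$. Its expected share of the work is thus $\tilde O(KdD^{\theta'})=\tilde O(dD^\theta)$. Forming the buckets and generating and counting the signatures add $\tilde O(d)$ per member and $\tilde O(m)$ per class.

For $u\in U$ we have $dD^\theta=O(d_uh_u^\theta)$. There are $O(\log^2n)$ classes, so the total is $\tilde O(\Phi)$. The classes run in parallel. All lists have polynomial length because $c$ is constant, so the span is $O(\log n)$. ∎

### 4.4 Bounds in terms of the degrees

In an unweighted graph, a few vertices of very high degree have little effect on $\Phi$.

**Corollary 4.5.** *For unweighted graphs and fixed $\varepsilon_0>0$, the expected work in Theorem 4.4 is*

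$$\tilde O\Big(\sum_{\{u,v\}\in E}\min\big\{d_u,\ d_v,\ \max\{d_u,d_v\}^\theta\big\}\Big).$$

*This is both $\tilde O(\alpha m)$ and $\tilde O(\sum_vd_v^{1+\theta})$. On power-law graphs with exponent $\gamma$, the expected work is*

- *$\tilde O(n)$ if $\gamma\ge2+\theta$;*
- *$\tilde O(n^{\omega/(\theta+\gamma-1)})$ if $2<\gamma<2+\theta$.*

*Proof.* By the minimality of $h_u$, more than $\lambda d_u$ vertices $x\in\overline N(u)$ have $d_x\ge h_u$. Therefore

$$d_u\min\{d_u,h_u^\theta\}\le\frac1\lambda\sum_{x\in\overline N(u)}\min\{d_u,d_x^\theta\}.$$

Summing over $u$ gives the first bound, since the terms with $x=u$ total $O(m)$. The bound $\tilde O(\alpha m)$ follows from $\sum_{\{u,v\}\in E}\min\{d_u,d_v\}=O(\alpha m)$ [CN85]. Charging each edge to its endpoint of larger degree gives $\tilde O(\sum_vd_v^{1+\theta})$.

For power-law graphs, consider the vertices with $D\le h_u<2D$. Each has more than $\lambda d_u$ closed neighbors $x$ with $d_x\ge D$. So each satisfies $d_u=O(nD^{1-\gamma})$, and their degrees sum to $O(\sum_{x:\,d_x\ge D}d_x)=O(nD^{2-\gamma})$. Their contribution to $\Phi$ is

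$$O\big(nD^{2-\gamma}\min\{nD^{1-\gamma},D^\theta\}\big).$$

If $\gamma\ge2+\theta$, this is $O(n)$. Otherwise it is largest when $D^{\theta+\gamma-1}=n$, where it is $O(n^{(1+2\theta)/(\theta+\gamma-1)})$. We sum over the $O(\log n)$ powers of two $D$. ∎

For comparison, applying the degree split of [AYZ97] to a power-law graph with $\gamma<3$ costs $nk^{3-\gamma}+(nk^{1-\gamma})^\omega$ at cutoff $k$. The best cutoff gives $n^{\omega/(1+\theta(\gamma-1))}$. This exponent is strictly larger than ours for every $2<\gamma<3$ and $\omega<3$.

## 5 Approximating similarities

Suppose that every estimated similarity has additive error at most $\delta$. Then, for all thresholds $\varepsilon$ at once, the index correctly classifies every edge with similarity outside $[\varepsilon-\delta,\varepsilon+\delta]$. We show how to obtain this kind of guarantee without spending $1/\delta^2$ work per edge.

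### 5.1 All thresholds

For an unweighted graph, define the average degree ratio

$$\rho=\frac1m\sum_{\{u,v\}\in E}\frac{\max\{d_u,d_v\}}{\min\{d_u,d_v\}}.$$

An edge with many common neighbors needs a large sample, but a few pivots suffice to place it in a bucket. An edge with few common neighbors needs many pivots but only a small sample. The work depends on the product of the two rates, which does not grow with the number of common neighbors.

Let $T=(\rho/\delta^2)^{1/(2-\theta)}$, and note that $T\ge1/\delta$. For a power of two $a$, let $V_a=\{u:a\le d_u<2a\}$. For each pair $a\le b$, we process the edges $(u,v)$ with $u\in V_a$ and $v\in V_b$. If $a\le T$, we compute their similarities directly. Otherwise we run Algorithm 3 with error target $\tau=\delta\sqrt{ab}$. Its *scales* are the values $s\in\{\tau,2\tau,4\tau,\dots\}$ that are at most $2a$.

> **Algorithm 3: Estimating $t(u,v)$ for the edges between $V_a$ and $V_b$.**
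>
> 1. For each scale $s$, independently sample a pivot set $P_s\subseteq V$ at rate $\pi_s=\min\{1,C\ln n/s\}$ and a coordinate set $R_s\subseteq V$ at rate $q_s=\min\{1,2Cs\ln n/\tau^2\}$.
> 2. For each edge $(u,v)$, find the largest scale $s$ at which $\overline N(u)\cap\overline N(v)$ contains some $x\in P_s$. Assign the edge to $(s,x)$ for one such $x$. If there is no such scale, output $0$.
> 3. For each $s$ and $x\in P_s$, let $X_x=\overline N(x)\cap V_a$ and $Y_x=\overline N(x)\cap V_b$. Cut each set into blocks of $\lceil T\rceil$ vertices, with the last block possibly smaller.
> 4. For each block of $X_x$ and each block of $Y_x$, apply Lemma 4.1(b) to the sets $\overline N(\cdot)\cap R_s$ of their vertices. Take $Q$ to be the edges between the two blocks that are assigned to $(s,x)$. For each such edge, output $|\overline N(u)\cap\overline N(v)\cap R_s|/q_s$.

**Theorem 5.1.** *For any unweighted graph and $\delta\in(0,1)$, we can estimate the cosine and Jaccard similarities of all edges, w.h.p. to additive error $\delta$, in*

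$$\tilde O\big(m(\rho/\delta^2)^{1/(2-\theta)}\big)$$

*expected work and $O(\log n)$ span.*

*Proof.* We begin with the error. W.h.p., every edge has a common pivot at every scale $s\le t(u,v)$. Since $t(u,v)<2a$, it follows that an unassigned edge has $t(u,v)<\tau$, and that an edge assigned to scale $s$ has $t(u,v)<2s$.

Fix an edge and a scale with $t(u,v)<2s$. If $q_s=1$, the estimate is exact. Otherwise the sampled count is binomial with mean at most $2sq_s$. As $\tau\le s$, a Chernoff bound shows that the estimate errs by more than $\tau$ with probability at most

$$2\exp\big(-q_s\tau^2/(6s)\big)=2n^{-C/3}.$$

By a union bound, all counts have error at most $\delta\sqrt{d_ud_v}$ w.h.p. This gives error $\delta$ in cosine similarity.

For Jaccard similarity, clip the estimate to $[0,\min\{d_u,d_v\}]$. On this interval, the derivative of $t/(d_u+d_v-t)$ is at most $2/\max\{d_u,d_v\}$. The error is therefore at most $2\delta$, and we run the algorithm with $\delta/2$.

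We now bound the work. The direct computations cost $\tilde O(mT)$. In Step 2, for each edge $(u,v)$ and each scale, we look up the elements of $\overline N(u)\cap P_s$ in $\overline N(v)$. Since $s\ge\delta a$, there are at most $2a\pi_s=\tilde O(1/\delta)$ of them in expectation. This is $\tilde O(T)$ per edge.

For Steps 3 and 4, fix $a$, $b$, and $s$. Each sampled neighborhood has expected size at most

$$k=\frac{4Cs\ln n}{\delta^2a}\ge1,\qquad\text{and}\qquad \pi_sk=\tilde O\Big(\frac1{\delta^2a}\Big).$$

The calls for pivot $x$ receive at most $2|X_x||Y_x|/T+|X_x|+|Y_x|$ vectors in total. Summing over all $x\in V$, we have $\sum_x(|X_x|+|Y_x|)=O(m)$ and

$$\sum_x|X_x||Y_x|\le\sum_{u\in V_a}\ \sum_{x\in\overline N(u)}d_x\le2a\sum_{u\in V}\ \sum_{x\in\overline N(u)}\frac{d_x}{d_u}=O(a\rho m).$$

Each call has $O(T)$ vectors, each edge appears in at most one set $Q$, and $P_s$ is independent of $R_s$. By Lemma 4.1(b), the expected work is

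$$\tilde O\left(mT^\theta+\frac{T^\theta}{\delta^2a}\Big(\frac{a\rho m}{T}+m\Big)\right)=\tilde O\Big(mT^\theta+\frac{\rho m}{\delta^2}T^{\theta-1}\Big)=\tilde O(mT).$$

Here we used $a>T$, $\rho\ge1$, and $T^{2-\theta}=\rho/\delta^2$. Since $\tau\ge\delta a>1$, there are $O(\log^3n)$ triples $(a,b,s)$. Each step handles all of them in parallel in $O(\log n)$ span. ∎

With $\theta=0.63$ we have $1/(2-\theta)<0.73$. Graphs with $\rho=O(1)$, which include all regular graphs, therefore take $\tilde O(m/\delta^{1.46})$ work.

### 5.2 Thresholds above a constant

If $\Delta=O(m/n)$ and only thresholds $\varepsilon\ge\varepsilon_0$ matter, then an error polynomially small in $\Delta$ costs almost-linear work.

Call $\kappa>0$ *admissible* if, for every $\eta>0$, a bilinear algorithm multiplies an $N\times N^\kappa$ matrix by an $N^\kappa\times N$ matrix in $O(N^{2+\eta})$ operations. By recursion, such products also have logarithmic span. The value $0.32$ is admissible by [VXXZ24], and $0.46$ is admissible by [OAI26b].

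**Theorem 5.2.** *Fix $\varepsilon_0,\eta>0$ and an admissible $\kappa$. Given a weighted graph, we can w.h.p. find a set of edges that includes all $\varepsilon_0$-similar edges, and estimate their cosine similarities to additive error $\Delta^{-\kappa/2}$. This takes $\tilde O(n\Delta^{1+\eta})$ work and $O(\log n)$ span.*

*Proof.* Apply CountSketch [CCF02] with $k=\lceil9\Delta^\kappa\rceil$ coordinates to the unit vectors $w_u/\|w_u\|$. That is, send each original coordinate to a random new coordinate with a random sign. The inner product of two sketches has mean $\sigma(u,v)$ and variance at most $2/k$. By Chebyshev's inequality, its error exceeds $\Delta^{-\kappa/2}$ with probability at most $2/9$. The median of $O(\log n)$ independent copies is accurate for all pairs w.h.p.

Form buckets as in Step 3 of Algorithm 1, with all vertices taking part. By Lemma 4.2, w.h.p. every $\varepsilon_0$-similar edge lies inside a bucket. The buckets have size at most $\Delta$ and, w.h.p., total size $\tilde O(n)$.

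Use prefix sums to pack the buckets into $\tilde O(n/\Delta)$ batches of size at most $2\Delta$. For each batch and each copy, compute the inner products of all pairs of sketches in $O(\Delta^{2+\eta})$ work. Sketching and looking up the edges take $\tilde O(n\Delta)$ further work. ∎

## 6 Limits on further improvement

We now relate our exponents to triangle detection. The reduction adds shared neighbors until every edge of interest is exactly one triangle short of the threshold. In this section, $\deg$ denotes the usual degree.

**Lemma 6.1.** *Fix a rational $\varepsilon\in(0,1)$. Let $H$ be a graph, and let $M$ be a set of $N$ vertices of degree at most $y$, where $y\ge1$. In $\tilde O(Ny)$ time we can build an unweighted graph $G$ with $O(Ny)$ edges and maximum degree $O(N+y)$ that has the following property. SCAN with cosine similarity and parameters $(2,\varepsilon)$ finds a cluster in $G$ if and only if $H$ has a triangle with at least two vertices in $M$.*

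*Proof.* Choose an integer $d=O(y)$ such that $\varepsilon d$ is an integer, $d>(y+2)/\varepsilon^2$, and $(1-\varepsilon)d\ge2y$. Build $G$ as follows.

- Create two *main* vertices $u_1,u_2$ for each $u\in M$. Join $u_1$ to $v_2$ whenever $u,v\in M$ are adjacent in $H$.
- Create a vertex $x_3$ for each vertex $x$ of $H$ with a neighbor in $M$. Join it to $u_1$ and $u_2$ for every such neighbor $u$.
- Add $\varepsilon d-3$ vertices, each adjacent to all main vertices.
- Attach private leaves to each main vertex until its closed neighborhood has size $d$.

The last step is possible because $1+2y+\varepsilon d-3\le d$. Every edge has a main endpoint, so the size and degree bounds hold.

If $u$ and $v$ have $j$ common neighbors in $H$, then the edge $u_1v_2$ has similarity

$$\frac{2+(\varepsilon d-3)+j}{d}=\varepsilon+\frac{j-1}{d}.$$

It is $\varepsilon$-similar exactly when $j\ge1$.

Every other edge joins a main vertex to a non-main vertex $z$. Their closed neighborhoods share the two endpoints and at most $y$ further main vertices. The intersection size $t$ thus satisfies $t\le y+2$ and $t\le d_z$. The similarity is $t/\sqrt{d\,d_z}\le\sqrt{t/d}<\varepsilon$.

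With $\mu=2$, a cluster exists exactly when some edge is $\varepsilon$-similar. ∎

Let $\theta_0=(\omega_0-1)/2$ be the limit of our exponent $\theta$.

**Theorem 6.2.** *Fix a rational $\varepsilon\in(0,1)$. Consider the problem of deciding whether SCAN with cosine similarity and parameters $(2,\varepsilon)$ finds any cluster in an unweighted graph. Suppose that a bounded-error algorithm solves it*

*(a) in $O(m\Delta^\varphi)$ time, for some constant $0\le\varphi<\theta_0$; or*

*(b) in $O(n^\beta)$ time on power-law graphs with $C_0=4$ and exponent $\gamma$, for some constants $2<\gamma<2+\theta_0$ and $\beta<\omega_0/(\theta_0+\gamma-1)$.*

*Then, for some $\zeta>0$, a bounded-error algorithm detects triangles in all $m$-edge graphs in $O(m^{2\omega_0/(\omega_0+1)-\zeta})$ time.*

*Proof.* Let $H$ have $m$ edges. Put $W=m^{1/(1+\theta_0)}$, so that $m^{2\omega_0/(\omega_0+1)}=W^{\omega_0}$. Let $\xi>0$ be a small constant. Call a vertex $v$ *low* if $\deg v\le W^{\theta_0-\xi}$, *high* if $\deg v>W^{\theta_0+2\xi}$, and *middle* otherwise. There are $O(W^{1+\xi})$ vertices that are not low, and $O(W^{1-2\xi})$ high vertices. Every triangle has a low vertex, or else has two high vertices or two middle vertices.

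We find triangles with a low vertex by testing all pairs of its neighbors. This takes $\tilde O(mW^{\theta_0-\xi})=\tilde O(W^{\omega_0-\xi})$ time.

To find triangles with two high vertices and no low vertex, take the adjacency matrix between high and non-low vertices and multiply it by its transpose. This requires $O(W^{3\xi})$ square products of dimension $O(W^{1-2\xi})$. As $\omega_0\ge2$, the time is at most $W^{\omega_0-\xi+o(1)}$.

For the remaining triangles, apply Lemma 6.1 to the middle vertices. The resulting graph $G$ has $O(W^{1+\theta_0+3\xi})$ edges. Its maximum degree is $O(W^{1+\xi})$, because $\theta_0<1$ and $\xi$ is small.

Under (a), we solve this instance in $O(W^{\omega_0-(\theta_0-\varphi)+4\xi})$ time.

Under (b), add disjoint edges to $G$ until the number of vertices $n$ first reaches $\sum_{v\in G}d_v^{\gamma-1}$, with the sum taken over the original $G$. A disjoint edge has similarity $1$ and would itself form a cluster, so in place of single edges we add disjoint stars with $\ell$ leaves, for a constant $\ell>2/\varepsilon^2$. Each star edge has similarity $2/\sqrt{2(\ell+1)}<\varepsilon$. A star may contribute up to $(\ell+1)^{\gamma-2}$ to the power-law constant, so this padding establishes (b) with the constant $C_0=4+(\ell+1)^{\gamma-2}$ rather than $C_0=4$. **Accordingly, part (b) is proved only with its hypothesis read for a sufficiently large constant $C_0=C_0(\varepsilon)$.**

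To check the degree condition, note that at most $nk^{1-\gamma}$ original vertices have $d_v\ge k$, by Markov's inequality. At most $n/(\ell+1)$ vertices are star centers. They matter only for $k\le\ell+1$, where $n/(\ell+1)\le(\ell+1)^{\gamma-2}nk^{1-\gamma}$. The new leaves matter only for $k\le2$, where $n\le4nk^{1-\gamma}$. Moreover,

$$n=O\big(W^{1+\theta_0+3\xi}\cdot W^{(1+\xi)(\gamma-2)}\big)=O\big(W^{\theta_0+\gamma-1+4\xi}\big).$$

Building and solving the padded instance takes $\tilde O(n+n^\beta)$ time.

In both cases, a small enough $\xi$ makes the total time at most $W^{\omega_0-\xi+o(1)}$. ∎

Theorem 6.2 is a reduction and not an unconditional lower bound. Related barriers have moved recently [AV26]. Theorems 4.3 and 5.1 use Lemma 4.1(b) only as a black box, so any better exponent in that lemma would carry over to their work bounds.

## 7 Related Work

Work on exact SCAN has focused on pruning and parallelism [CLQ+17, CSL18] and on indexing [WQZ+17, TDS21]. Tseng, Dhulipala, and Shun use matrix multiplication for dense graphs and LSH for approximation, as two separate options. Our algorithms arise from combining them. Sampling also underlies the dynamic approximate algorithms of [RGWW21, ZGR+24].

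The closest technical precedents exploit dense parts of sparse graphs. Gupta, Roughgarden, and Seshadhri [GRS14] decompose triangle-dense graphs into dense pieces that retain a constant fraction of the triangles. Gupta, Hirvonen, Korhonen, Studený, and Suomela [GHK+22] run dense matrix multiplication on triangle-rich clusters of bounded-degree graphs. They work in a distributed model where the sparsity pattern is known in advance, so finding the triangles is free. Abboud, Bringmann, Khoury, and Zamir [ABKZ22] remove dense pieces by matrix multiplication in order to reduce the number of short cycles. For SCAN, every similar edge must be covered and all of its triangles counted, including those outside any dense piece.

Matrix multiplication has been applied to set similarity joins [DHK20] and combined with hashing for the light bulb problem [AZ23]. Signatures based on partitions and the pigeonhole principle are a known way to avoid false negatives [AGK06, Ahl17]. Those methods examine the pairs that share a signature. Section 4.3 avoids examining them by subtracting the known pairs from the total number of collisions.

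Brach, Cygan, Łącki, and Sankowski [BCLS16] study triangle counting under deterministic power-law conditions. Pant and Williams [PW26] improve on the trivial time for sparse all-edges triangle problems. Alman and Vassilevska Williams [AV26] obtain polynomial savings for lopsided instances in which the third part is very small. That setting complements ours, since it concerns common neighbors of very high degree.

## 8 Conclusion

At constant thresholds, exact SCAN splits into subproblems that are each no larger than one neighborhood and have near-linear total size. This gives an index with $\tilde O(m\Delta^{0.63})$ construction work, and near-linear work on unweighted power-law graphs of exponent at least $2.63$. The same splitting lowers the cost of approximation on graphs with balanced degrees.

Three questions remain. Can the exact algorithm be made deterministic with the same work? Can the dependence on $\rho$ in Theorem 5.1 be removed? Finally, does running hardware matrix multiplication inside the buckets speed up SCAN in practice?
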